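\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof:}\ }{\hfill qed\par\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Alignment of Broadcast Controlled Swarms:\\ A Proof by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the alignment theorem of Segall and Bruckstein. Agents in the plane follow a linear gathering rule, with uniform or scaled influence, and some of them add a broadcast velocity $u$. The theorem states that, for a fixed connected visibility graph, fixed leaders and constant $u\neq0$, the swarm converges to a rigid formation on a line parallel to $u$ and travels at an explicit fraction of $u$. Our proof treats both influence models at once and rests on one estimate: without input, the mass-weighted sum of all distances decreases at a rate of at least twice the total length of the links. A single integration then yields both the convergence and the offsets of the agents along the line, with no diagonalization, spectral gap or decay rate. Under the same assumptions and uniform influence, the estimate also shows that the limiting formation of $n_l$ leaders and $n_f$ followers has length at most $n_ln_f|u|/2$, a bound attained on a path.
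\end{abstract}

\section{Introduction}

We consider a swarm whose members are attracted to the agents they see, and a controller whose velocity command reaches only some of them. Segall and Bruckstein \cite{SB} determined the behavior of this system when the graph is connected and the parameters are held fixed. The agents line up in the direction of the command and move together, at a speed determined by the number of leaders if the influence is uniform, and by their degrees if it is scaled. This is the main result of \cite{SB} (Section 3.1.1 and Table 1 there), and it is Theorem \ref{T-main} below.

The offset of an agent along the line is the time integral of the difference between its velocity and the collective velocity. What has to be shown is therefore that this difference is \emph{integrable}. The usual arguments first prove exponential decay. We prove integrability directly, from the triangle inequality and the same cancellation that gives the collective velocity. The convergence proof consists of Lemmas \ref{L-length} and \ref{L-consensus} and Theorem \ref{T-1D}.

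\subsection{Statement of problem}

There are $n\ge2$ velocity controlled agents, at positions $p_1,\dots,p_n\in\mathbb{R}^2$. The \emph{visibility graph} $G$ links two agents when their distance is at most $R$. We write $i\sim j$ for a link and $d_i$ for the degree of $i$. The $n_l$ agents that detect the broadcast velocity $u\in\mathbb{R}^2$ form the set $N^l$ of \emph{leaders}, and the other $n_f=n-n_l$ are \emph{followers}. The vector $B=(b_1,\dots,b_n)^T$ is the indicator of $N^l$.

As in \cite{SB}, time is divided into intervals on which $G$, $B$ and $u$ are constant. Sections \ref{S-1D} and \ref{S-2D} concern one such interval, starting at $t=0$, on which $G$ is connected. Limits as $t\to\infty$ refer to the system with these parameters frozen. The set of leaders is arbitrary, so it does not matter how it was drawn.

\subsection{The dynamics of the agents}

Give agent $i$ the \emph{mass}
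\[
m_i=\begin{cases}1 & \text{for uniform influence,}\\ d_i & \text{for scaled influence.}\end{cases}
\]
In both cases $m_i\ge1$, and the two models of \cite{SB} become one equation:
\begin{equation}\label{dyn}
\dot p_i=\frac1{m_i}\sum_{j\sim i}(p_j-p_i)+b_iu .
\end{equation}

\subsection{Literature survey and contribution}

We group the earlier arguments by method and compare each group with the present proof.

\begin{enumerate}
\item \underline{Spectral decomposition}\\
In \cite{SB} the Laplacian is diagonalized and each mode is integrated. The scaled model is handled separately, through the normalized Laplacian and the left eigenvectors. A variant is to show that the system matrix is Hurwitz on a complement of the consensus states, as in \cite{BST}. Here eigenvectors enter only after convergence is proved, to check that the offsets agree with the formula printed in \cite{SB}.

\item \underline{Quadratic Lyapunov functions}\\
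The shortest earlier route known to us is the textbook one, see \cite{OSM,Bullo,Come}. One solves a singular Laplacian system for the steady motion and subtracts it. One then differentiates the variance of the error, bounds the resulting quadratic form by a spectral gap or Poincar\'e inequality, and applies Gr\"onwall's lemma. The linear system can be traded for an integration of the exponential bound. The dissipation identity alone, however, gives only \emph{square} integrability, which does not define the offsets. We use first powers of the distances, so the dissipation inequality is already the statement required. The linear solve and Gr\"onwall's lemma disappear, and the gap is replaced by the fact that no distance exceeds the total length of the links. The price is the differentiation of an absolute value.

\item \underline{Contraction and Markov chains}\\
Moreau \cite{Moreau} shows that the diameter of the swarm contracts over suitable time windows, and iterates. In the language of Markov chains the offsets are the deviation matrix \cite{CD} applied to $B$, and our integral formula for them is the standard one from that theory. The computation in Lemma \ref{L-length} is an analytic relative of Doeblin's coupling of two independent copies of a chain. It requires no transition probabilities and no iteration.

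\item \underline{Integrability of link lengths}\\
The closest work is that of Hendrickx and Tsitsiklis \cite[Theorem 1(b)]{HT}. They prove that weighted link lengths are integrable for the much larger class of cut-balanced, time varying systems, so the finiteness in Lemma \ref{L-length} is a special case of their theorem. They sort the agents, show that the sorted vector obeys an equation of the same type, and study its $n$ weighted partial sums. Chazelle's total $1$-energy \cite{Chazelle} is the discrete time counterpart. We use a single function, the weighted sum of all distances, which is Gini's mean difference up to normalization. For equal masses it is a linear combination of the partial sums of \cite{HT}. Sums of distances have also served as Lyapunov functions for a different, randomized gathering rule \cite{Prob}.
\end{enumerate}

Our contribution is the one-line estimate (\ref{key}), which needs no sorting and has an explicit constant, and the resulting proof of the alignment theorem. None of the results cited above is used in the proofs.

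\subsection{Paper outline}

Section \ref{S-1D} treats one coordinate, first without input and then with it. Section \ref{S-2D} gives the alignment theorem in the plane and bounds the length of the formation. Section \ref{S-multi} recovers the conditions of \cite{SB} under which a complete graph stays complete, and Section \ref{S-sum} concludes.

\section{One dimensional group dynamics}\label{S-1D}

Let $x\in\mathbb{R}^n$ collect one coordinate of the agents. In this section $u$ denotes the same coordinate of the control. Equation (\ref{dyn}) reads
\begin{equation}\label{dyn1}
\dot x=-Lx+Bu,\qquad (Lf)_i=\frac1{m_i}\sum_{j\sim i}(f_i-f_j).
\end{equation}
The matrix $L$ is the Laplacian denoted by $L^U$ or $L^S$ in \cite{SB}, according to the model.

\subsection{Definitions}

\begin{itemize}
\item $\one$ is the vector of ones.
\item $M$, $M_l$ and $M_f$ are the total masses of all agents, of the leaders and of the followers.
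\item $\bar f=\frac1M\sum_i m_if_i$ is the \emph{mean} of $f\in\mathbb{R}^n$.
\item A \emph{free motion} is a solution of $\dot z=-Lz$.
\item For a free motion $z$ we put $\delta_{ik}=|z_i-z_k|$ and
\[
D=\sum_{i<k}m_im_k\,\delta_{ik},\qquad \ell=\sum_{i<k,\ i\sim k}\delta_{ik}.
\]
Thus $D$ involves all pairs, while $\ell$ is the total length of the links.
\end{itemize}
The basic identity is
\begin{equation}\label{cancel}
\sum_i\sum_{j\sim i}(f_j-f_i)=0\qquad\text{for every }f\in\mathbb{R}^n.
\end{equation}
It holds because each link contributes two opposite terms.

\subsection{Zero input group dynamics}

\begin{lemma}\label{L-length}
Every free motion satisfies $\displaystyle\int_0^\infty\ell(t)\,dt\le\tfrac12D(0)$.
\end{lemma}

\begin{pf}
Let $s_{ik}=\sgn(z_i-z_k)$, with $\sgn0=0$. For any three agents,
\[
s_{ik}(z_j-z_i)=s_{ik}(z_j-z_k)-\delta_{ik}\le\delta_{jk}-\delta_{ik}.
\]
This is the triangle inequality in differential form. Hence, for almost every $t$,\footnote{For a $C^1$ function $\phi$ one has $|\phi(T)|-|\phi(0)|=\int_0^T\sgn(\phi)\,\dot\phi\,dt$. To see this, differentiate $\sqrt{\phi^2+\varepsilon}$, integrate, and let $\varepsilon\downarrow0$ by dominated convergence.}
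\begin{equation}\label{key}
\dot D=\sum_km_k\sum_{i\ne k}s_{ik}\,m_i\dot z_i
\le\sum_km_k\sum_{i\ne k}\sum_{j\sim i}(\delta_{jk}-\delta_{ik})
=-\sum_km_k\sum_{j\sim k}\delta_{jk}\le-2\ell .
\end{equation}
The second equality is (\ref{cancel}) for $f_i=\delta_{ik}$: the sum over all $i$ vanishes, and the omitted term $i=k$ is $\sum_{j\sim k}\delta_{jk}$. Now integrate and use $D\ge0$.
\end{pf}

\begin{lemma}\label{L-consensus}
Let $G$ be connected. The mean of a free motion $z$ is a constant $c$, and each $z_i-c$ is integrable on $[0,\infty)$ and tends to $0$.
\end{lemma}

\begin{pf}
The mean is constant by (\ref{cancel}) for $f=z$. Any two agents are joined by a path, so $\delta_{ik}\le\ell$ and therefore $|z_i-c|\le\ell$. The equation of motion gives $|\dot z_i|\le\ell$. By Lemma \ref{L-length}, both $\dot z_i$ and $z_i-c$ are integrable. The first fact gives $z_i-c$ a limit, and the second forces that limit to be $0$.
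\end{pf}

\subsection{Input induced group dynamics}

\subsubsection{Movement along the agreement subspace}

Let $h$ and $w$ be the free motions with $h(0)=x(0)$ and $w(0)=B$. Their means are
\[
\alpha=\overline{x(0)},\qquad \beta=\bar B=\frac{M_l}{M}.
\]
By Lemma \ref{L-consensus} we may define the vector of \emph{deviation factors}
\begin{equation}\label{gamma}
\gamma=\int_0^\infty\bigl(w(t)-\beta\one\bigr)\,dt .
\end{equation}
It depends on the graph, the influence model and the leaders, but not on $u$ or $x(0)$.

\begin{theorem}\label{T-1D}
If $G$ is connected, the solution of (\ref{dyn1}) satisfies, for every $i$,
\[
x_i(t)-(\alpha+\beta ut+\gamma_iu)\to0,\qquad \dot x_i(t)\to\beta u .
\]
\end{theorem}

\begin{pf}
Since $w(t)=B-L\int_0^tw$, the solution is $x(t)=h(t)+u\int_0^tw$. Thus
\begin{equation}\label{error}
x(t)-(\alpha+\beta ut)\one-\gamma u=\bigl(h(t)-\alpha\one\bigr)-u\int_t^\infty\bigl(w(s)-\beta\one\bigr)\,ds ,
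\end{equation}
and both terms on the right tend to $0$ by Lemma \ref{L-consensus}. By the same lemma and $L\one=0$, we have $\dot x=-Lh+uw\to\beta u\one$.
\end{pf}

\subsubsection{Deviations from the agreement subspace}

Convergence is now proved. The next theorem identifies $\gamma$ with the vector found in \cite{SB} and contains Theorems 2--5 of that paper.

\begin{theorem}\label{T-dev}
Let $G$ be connected.
\begin{enumerate}
\item[a)] $\gamma$ is the only solution of $L\gamma=B-\beta\one$ with $\sum_im_i\gamma_i=0$.
\item[b)] If an automorphism of $G$ preserves $N^l$ and maps $i$ to $j$, then $\gamma_i=\gamma_j$. If all agents are leaders, then $\gamma=0$.
\item[c)] If $G$ is complete, then $\gamma_i=(b_i-n_l/n)/\kappa$, where $\kappa=n$ for uniform influence and $\kappa=n/(n-1)$ for scaled influence.
\item[d)] Let $L=V\Lambda V^{-1}$ be any real diagonalization whose first column $V_1$ is a multiple of $\one$. Denote the eigenvalues by $\lambda_k$, the columns of $V$ by $V_k$ and the rows of $V^{-1}$ by $W_k^T$. Then $\lambda_k>0$ for $k\ge2$, and
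\[
\gamma=\sum_{k=2}^n\frac1{\lambda_k}V_kW_k^TB .
\]
\end{enumerate}
\end{theorem}

\begin{pf}
a) From (\ref{gamma}), $L\gamma=-\int_0^\infty\dot w=B-\beta\one$, and $\bar\gamma=0$ because $\bar w\equiv\beta$. The difference of two solutions is a stationary free motion of mean zero, so it vanishes by Lemma \ref{L-consensus}.

b) Such an automorphism preserves the equations in a), and hence their solution. If $B=\one$, then $\beta=1$ and the solution is $0$.

c) Here $\beta=n_l/n$ and $Lf=\kappa(f-\bar f\one)$. Apply a).

d) For $k\ge2$ the vector $V_k$ is not a multiple of $\one$, while the free motion $e^{-\lambda_kt}V_k$ converges to a multiple of $\one$ by Lemma \ref{L-consensus}. Hence $\lambda_k>0$. In the expansion $w(t)=\sum_ke^{-\lambda_kt}V_kW_k^TB$, the constant term $k=1$ must then equal the limit $\beta\one$. Integrate the other terms.
\end{pf}

\noindent\textbf{Note.} A diagonalization as in d) exists because $L$ is self-adjoint for the inner product $\sum_im_if_ig_i$. This fact is needed only to write the answer in terms of eigenvectors. Expanding $h$ in the same way turns the right side of (\ref{error}) into
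\[
\sum_{k=2}^ne^{-\lambda_kt}\,V_kW_k^T\Bigl(x(0)-\frac{u}{\lambda_k}B\Bigr),
\]
which is the transient computed in \cite{SB}, with its exponential rate.

\section{Two dimensional group dynamics}\label{S-2D}

\subsection{Asymptotic position of agent $i$}

We return to $u\in\mathbb{R}^2$. The results of Section \ref{S-1D} combine into the main theorem.

\begin{theorem}[Segall and Bruckstein]\label{T-main}
Let the agents obey (\ref{dyn}), with uniform or scaled influence, a fixed connected graph, a fixed set of leaders and a constant $u$. For all initial positions and every $i$,
\[
p_i(t)-(\alpha+\beta ut+\gamma_iu)\to0,\qquad \dot p_i(t)\to\beta u\qquad(t\to\infty),
\]
where $\alpha\in\mathbb{R}^2$ and $\beta$ are given in Table \ref{coef}, and $\gamma$ is the vector described in Theorem \ref{T-dev}. In particular, for $u\ne0$ the agents approach a rigid formation on the line through the zero input gathering point $\alpha$ in the direction of $u$.
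\end{theorem}

\begin{pf}
Apply Theorem \ref{T-1D} to each coordinate. The scalars $\beta$ and $\gamma_i$ are the same for both.
\end{pf}

\begin{table}[ht]
\centering
\caption{Gathering point and fraction of the commanded velocity}\label{coef}
\medskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{||c||c|c||}
\hline
 & \textbf{Uniform influence} & \textbf{Scaled influence}\\
\hline\hline
$\alpha$ & $\sum_ip_i(0)\big/n$ & $\sum_id_ip_i(0)\big/\sum_id_i$\\
\hline
$\beta$ & $n_l/n$ & $\sum_{i\in N^l}d_i\big/\sum_id_i$\\
\hline
\end{tabular}
\end{table}

On a complete graph all degrees are equal, and the two columns coincide.

\subsection{Length of the asymptotic formation}

The constant in Lemma \ref{L-length} gives a bound that is not in \cite{SB}.

\begin{theorem}\label{T-size}
Under the assumptions of Theorem \ref{T-main},
\[
\max_i\gamma_i-\min_i\gamma_i\;\le\sum_{i<j,\ i\sim j}|\gamma_i-\gamma_j|\;\le\;\tfrac12M_lM_f .
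\]
For uniform influence, the limiting formation therefore has length at most $n_ln_f|u|/2$, whatever the connected graph.
\end{theorem}

\begin{pf}
The first inequality follows by joining the two extreme agents by a path. By (\ref{gamma}), $|\gamma_i-\gamma_j|\le\int_0^\infty|w_i-w_j|\,dt$. Sum over the links and apply Lemma \ref{L-length} to $w$, for which $D(0)=M_lM_f$.
\end{pf}

\noindent\textbf{Example.} Take uniform influence, hold $G$ fixed as the path $1\sim2\sim\dots\sim n$, and let the leaders be $1,\dots,n_l$, with $0<n_l<n$. Adding the first $k$ equations of Theorem \ref{T-dev}a gives
\[
\gamma_k-\gamma_{k+1}=\min(k,n_l)-\frac{kn_l}{n}.
\]
The sum over $k=1,\dots,n-1$ is $\gamma_1-\gamma_n=n_ln_f/2$, so the bound is attained. For $n=5$ and $n_l=2$ one finds $\gamma=\frac15(8,5,-1,-5,-7)^T$, a formation of length $3|u|$.

\section{Multiple time intervals}\label{S-multi}

Let the parameters be constant on the intervals $[t_r,t_{r+1})$, where $0=t_0<t_1<\cdots$ has no finite accumulation point. The preceding analysis applies to each interval on which the graph is connected, with the final positions of one interval as the initial positions of the next. For completeness we include the companion result \cite[Theorems 6 and 7]{SB}, which ensures connectedness for a swarm that starts with a complete graph.

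\begin{theorem}\label{T-complete}
Suppose that the visibility graph is complete at $t=0$ and that $|u|\le\kappa R$ on every interval, where $\kappa=n$ for uniform influence and $\kappa=n/(n-1)$ for scaled influence. Then the graph is complete at all times, for any choice of leaders on each interval.
\end{theorem}

\begin{pf}
On an interval with a complete graph, $q=p_i-p_j$ obeys $\dot q=-\kappa q+(b_i-b_j)u$. Hence
\[
q(t_r+\tau)=e^{-\kappa\tau}q(t_r)+(1-e^{-\kappa\tau})\,\frac{(b_i-b_j)u}{\kappa}.
\]
This is a convex combination of two vectors of length at most $R$. So $|q|\le R$ up to and including $t_{r+1}$, and the claim follows by induction on $r$.
\end{pf}

\section{Summary and directions for future research}\label{S-sum}

For a fixed connected graph, fixed leaders and a constant control, the alignment theorem follows from applying the cancellation (\ref{cancel}) twice. Applied to the positions, it shows that a free motion conserves its mean, which gives the gathering point and the collective velocity. Applied to the distances from one agent, it shows that the link lengths are integrable, which gives the convergence and the offsets.

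We have not revisited the topology dependent conditions of \cite{SB} for preserving the links of an incomplete graph, which are separate from the alignment theorem. It would be interesting to know whether estimates like (\ref{key}) help with that problem, and what the sharp analogue of the bound $n_ln_f|u|/2$ is for scaled influence.

\begin{thebibliography}{99}

\bibitem{SB} I. Segall and A. Bruckstein, Stochastic broadcast control of multi-agent swarms, arXiv:1607.04881, 2016.

\bibitem{BST} L. Boudin, F. Salvarani and E. Tr\'elat, Exponential convergence towards consensus for non-symmetric linear first-order systems in finite and infinite dimensions, arXiv:2104.14183, 2021.

\bibitem{OSM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, \emph{IEEE Trans. Automat. Control} 49 (2004), 1520--1533.

\bibitem{Bullo} F. Bullo, \emph{Lectures on Network Systems}, edition 1.6, Kindle Direct Publishing, 2022.

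\bibitem{Come} A. Barel, R. Manor and A. M. Bruckstein, Come together: Multi-agent geometric consensus, arXiv:1902.01455, 2019.

\bibitem{Moreau} L. Moreau, Stability of continuous-time distributed consensus algorithms, arXiv:math/0409010, 2004.

\bibitem{CD} P. Coolen-Schrijner and E. A. van Doorn, The deviation matrix of a continuous-time Markov chain, \emph{Probab. Engrg. Inform. Sci.} 16 (2002), 351--366.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans. Automat. Control} 58 (2013), 214--218. Extended version: arXiv:1102.2361.

\bibitem{Chazelle} B. Chazelle, The total $s$-energy of a multiagent system, arXiv:1004.1447, 2010.

\bibitem{Prob} A. Barel, R. Manor and A. M. Bruckstein, Probabilistic gathering of agents with simple sensors, arXiv:1902.00294, 2019.

\end{thebibliography}

\end{document}
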